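# Michel–Penot sensitivity relations for the costate variable in state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sensitivity relations for nonsmooth state constrained problems place the costate arc and the maximized Hamiltonian in convex hulls of limiting gradients of the value function. They need not identify the costate even where the value function is differentiable. We replace these sets by smaller ones, of Michel–Penot type, computed from the interior of the state constraint. One multiplier satisfies the partial relation at all but countably many times and the full relation at almost every time. We assume measurable, Lipschitz dynamics with compact control sets, a lower semicontinuous terminal cost, and a Lipschitz constraint function whose generalized gradients exclude zero at active times. Neither an inward pointing condition nor any regularity of the value function is required, and in this generality the cost multiplier may vanish. It is positive when the terminal cost and the value function are Lipschitz, in particular under the hypotheses of Bettiol and Vinter. A version is also given for differential inclusions that have convex values or a lower semicontinuous value function.

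## 1. Introduction

We study the problem

$$
P_{S,x_0}\quad\begin{cases}
\text{Minimize } g(x(T))\\
\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable } u:[S,T]\to\mathbb R^m \text{ such that}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
x(t)\in A(t):=\{x\mid h(t,x)\le 0\}\quad\text{for all } t,\\
x(S)=x_0 .
\end{cases}
$$

The function $g$ may take the value $+\infty$, so endpoint constraints are included. Let $(\bar x,\bar u)$ be a minimizer with finite cost. The value function $V(t,x)\in[-\infty,+\infty]$ is the infimum cost when the initial data are $(t,x)$, with $\inf\emptyset=+\infty$. Write

$$
A^0(t)=\{x\mid h(t,x)<0\},\qquad H(t,x,p,u)=p\cdot f(t,x,u),\qquad \mathcal H(t,x,p)=\max_{u\in U(t)}H(t,x,p,u).
$$

The classical interpretation of the costate arc $p$ is the identity

$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))=\nabla V(t,\bar x(t)). \tag{1}
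$$

For smooth data and no state constraints, it extends to nondifferentiable $V$ as an inclusion in the Fréchet superdifferential [5, 19]; see [6] for a class of differential inclusions. With nonsmooth data or state constraints there may be many costate arcs, and one has to be selected. Clarke and Vinter [10] and Vinter [16] made such selections for problems without state constraints, using Clarke's generalized gradient.

Bettiol and Vinter [3, Thm. 3.2] treated a smooth scalar state constraint under an inward pointing condition. They showed that each of the relations

$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))\in\operatorname{co}\partial^0V(t,\bar x(t))\quad\text{a.e.}, \tag{2}
$$

$$
-p(t)\in\operatorname{co}\partial^0_xV(t,\bar x(t))\quad\text{a.e.} \tag{3}
$$

holds for some costate arc. Here $\partial^0V$ and $\partial_x^0V$ consist of limits of full and partial subgradients taken at points where $h<0$.

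The closest later result is due to Bettiol, Frankowska, and Vinter [2]. They obtained full and partial relations of Clarke type for one and the same costate, for differential inclusions and under a weaker inward pointing condition. Other relations for state constrained problems appear in [7, 11]. Bokanowski, Désilles, and Zidani [4] dispense with controllability for intermediate and final state constraints, but their relations concern an auxiliary value function in place of $V$.

Relations (2) and (3) have two limitations. First, their right sides collect gradients from a whole neighborhood, so they do not imply (1) at points where $V$ is differentiable. Section 3 gives an example with analytic data in which a costate satisfies every conclusion of [3, Thm. 3.2], yet gives the wrong derivative of $V$ on a whole time interval. Second, their proofs use the inward pointing condition, which fails, for instance, for constraints of higher order.

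We address both points, under hypotheses (H1)–(H3) of section 3. Our relations involve only those difference quotients of $V$ whose step is at least a fixed multiple of the distance to $(t,\bar x(t))$. The resulting subdifferentials lie within those of (2) and (3) when $V$ is Lipschitz, and they yield (1) at almost every time at which $V$ is differentiable. To our knowledge this is new for nonsmooth data even without state constraints. The theorem needs no compatibility between the dynamics and the constraint, no calmness, and no semicontinuity of $V$. It therefore carries a cost multiplier $\lambda\ge0$, and we give conditions under which $\lambda>0$.

As in [3, 10, 16], we apply known necessary conditions to a problem with additional variations. Here these are finitely many jumps in state and time. Two features of the construction are essential.

- The jump sizes are bounded below by a fixed multiple of the distance from $\bar x$.
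- A jump in time causes an error that is small but has no small Lipschitz constant, because $\dot{\bar x}$ is only measurable. We absorb it by subtracting a monotone term from the cost.

Other ingredients are borrowed: distance penalties combined with Ekeland's principle [8], inward displacement along a fixed field [14], and the classical compactness argument that passes from finitely many variations to all of them.

**Notation.** $B$ is the closed unit ball. The functions $d_C$ and $\Psi_C$ are the distance and indicator functions of a set $C$. The symbols $N_C$ and $\partial$ denote the limiting normal cone and the limiting subdifferential [13, 17].

## 2. Subgradients

In this section $\varphi$ is an extended valued function and $\psi$ a continuous function, both defined near a point $\bar y\in\mathbb R^k$ with $\psi(\bar y)\le0$.

**Definition 2.1.** For $d\in\mathbb R^k$, let $D^\diamond\varphi(\bar y;d)$ be the infimum of the real numbers $\beta$ with the following property. For every $R\ge1$ there exists $s_R>0$ such that

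$$
\varphi(y+sd)\le\varphi(y)+s\beta
$$

whenever

$$
0<s<s_R,\qquad |y-\bar y|\le Rs,\qquad \psi\le -s/R\ \text{ on the segment }[y,y+sd].
$$

Set

$$
\partial^\diamond\varphi(\bar y)=\{\zeta\mid \zeta\cdot d\le D^\diamond\varphi(\bar y;d)\text{ for all }d\}.
$$

For $(\varphi,\psi)=(V,h)$ we write $D^\diamond V$ and $\partial^\diamond V$. For $(\varphi,\psi)=(V(t,\cdot),h(t,\cdot))$ we write $D_x^\diamond V$ and $\partial_x^\diamond V$. The definition adapts constructions of Michel and Penot [12] and Treiman [15] to nontangential approach within $\{\psi<0\}$.

We call $\zeta$ an *interior derivative* of $\varphi$ at $\bar y$ if, for some real $\alpha$,

$$
\varphi(y)=\alpha+\zeta\cdot(y-\bar y)+o(|y-\bar y|)\quad\text{for } y\in\{\psi<0\}\text{ near }\bar y .
$$

**Lemma 2.2.**

(i) *If $\psi(\bar y)<0$ and $\varphi$ is Lipschitz near $\bar y$, then $\partial^\diamond\varphi(\bar y)$ is the Michel–Penot subdifferential.*

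(ii) *If $\zeta$ is an interior derivative of $\varphi$ at $\bar y$, then $D^\diamond\varphi(\bar y;d)\le\zeta\cdot d$ for all $d$.*

(iii) *If $\varphi$ is lower semicontinuous and $\varphi>-\infty$ on $\{\psi<0\}$, then*

$$
\partial^\diamond\varphi(\bar y)\subset\bigcap_{r>0}\overline{\operatorname{co}}\bigcup\{\partial\varphi(y)\mid \psi(y)<0,\ |y-\bar y|<r\}.
$$

*If these subgradients are bounded for some $r$, the right side is the convex hull of their limits as $y\to\bar y$.*

*Proof.* (i) The condition on $\psi$ is void for small $s$. The quotients $s^{-1}[\varphi(\bar y+se+sd)-\varphi(\bar y+se)]$ are Lipschitz in $e$, uniformly in $s$. Hence $\limsup_{s\downarrow0}$ commutes with $\sup_{|e|\le R}$, and letting $R\to\infty$ gives the Michel–Penot derivative.

(ii) For fixed $R$, the points in the definition satisfy $\varphi(y+sd)-\varphi(y)=s\,\zeta\cdot d+o(s)$ uniformly.

(iii) Suppose $\zeta$ lies outside the closed convex set corresponding to some $r$. Choose $d$ and $\beta$ such that $\zeta\cdot d>\beta\ge\zeta'\cdot d$ for all $\zeta'$ in that set. The mean value inequality [9, Ch. 3] states that if $\varphi(y)$ is finite and $c<\varphi(y')-\varphi(y)$, then $\zeta'\cdot(y'-y)>c$ for subgradients $\zeta'$ at some points arbitrarily near $[y,y']$. It follows that $\varphi(y+sd)\le\varphi(y)+s\beta$ for every segment $[y,y+sd]$ in $\{\psi<0\}\cap\{|\cdot-\bar y|<r\}$. Thus $D^\diamond\varphi(\bar y;d)\le\beta<\zeta\cdot d$. The last assertion follows from Carathéodory's theorem. □

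We shall use the following standard facts [13, 17].

(F1) Let $C$ be closed. Then $\partial d_C(z)\subset N_C(z)$ for $z\in C$, and $\partial d_C(z)$ consists of unit vectors for $z\notin C$.

(F2) Let $\Gamma$ be a $k$-Lipschitz multifunction with nonempty closed values, let $\rho(y,v)=d_{\Gamma(y)}(v)$, and let $v\in\Gamma(y)$. Then $\partial\rho(y,v)\subset N_{\operatorname{Graph}\Gamma}(y,v)$, and every $(r,p)$ in this cone satisfies $|r|\le k|p|$. If $\Gamma$ is single valued, $(r,p)$ belongs to the cone exactly when $r\in\partial(-p\cdot\Gamma)(y)$.

## 3. Sensitivity relations

Define

$$
G_r(t)=\overline{\operatorname{co}}\bigcup\{\partial_xh(t',x')\mid |(t',x')-(t,\bar x(t))|\le r\},\qquad G(t)=\bigcap_{r>0}G_r(t).
$$

For $h$ of class $C^1$ we have $G(t)=\{\nabla_xh(t,\bar x(t))\}$. The hypotheses are as follows.

**(H1)** $f$ is measurable in $t$ and continuous in $(x,u)$. The multifunction $U$ is measurable, with nonempty compact values. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. The function $h$ is continuous, and is Lipschitz in $x$ on bounded sets, uniformly in $t$.

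**(H2)** There exist $r_0>0$ and $c,k\in L^1$ such that, for a.e. $t$, all $u\in U(t)$ and all $x,x'\in\bar x(t)+r_0B$,

$$
|f(t,x,u)|\le c(t),\qquad |f(t,x,u)-f(t,x',u)|\le k(t)|x-x'|.
$$

**(H3)** $0\notin G(t)$ whenever $h(t,\bar x(t))=0$.

To state the condition at the initial time, fix any lower semicontinuous $\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that

$$
\ell\ge -V(S,\cdot)\ \text{ near }x_0,\qquad \ell(x_0)=-V(S,x_0). \tag{4}
$$

The choice $\ell=\Psi_{\{x_0\}}-V(S,x_0)$ is always possible.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a minimizer for $P_{S,x_0}$ with finite cost. Assume (H1)–(H3), and let $\ell$ be as in (4). Then there exist $\lambda\ge0$, $q\in W^{1,1}([S,T];\mathbb R^n)$, a finite nonnegative Borel measure $\mu$, and a bounded Borel function $\gamma$ such that the arc*

$$
p(S)=q(S),\qquad p(t)=q(t)+\int_{[S,t]}\gamma\,d\mu\quad(S<t\le T) \tag{5}
$$

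*has the following properties.*

(i) *$\lambda+\sup_{t\in[S,T]}|p(t)|>0$, and*

$$
-\dot q(t)\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),\bar u(t))\quad\text{a.e.}, \tag{6}
$$

$$
p(t)\cdot\dot{\bar x}(t)=\mathcal H(t,\bar x(t),p(t))\quad\text{a.e.}, \tag{7}
$$

$$
\gamma(t)\in G(t)\ \text{ and }\ h(t,\bar x(t))=0\quad\mu\text{-a.e.}, \tag{8}
$$

$$
(-p(T),-\lambda)\in N_{\operatorname{epi}g}\big(\bar x(T),g(\bar x(T))\big). \tag{9}
$$

(ii) *For a.e. $t$, for all $(\omega,d)\in\mathbb R^{1+n}$ and all real $\beta>D^\diamond V((t,\bar x(t));(\omega,d))$,*

$$
\omega\,\mathcal H(t,\bar x(t),p(t))-p(t)\cdot d\le\lambda\beta .
$$

(iii) *For every $t\in(S,T)$ with $\mu(\{t\})=0$, for all $d\in\mathbb R^n$ and all real $\beta>D_x^\diamond V((t,\bar x(t));d)$,*

$$
-p(t)\cdot d\le\lambda\beta .
$$

(iv) $(p(S),-\lambda)\in N_{\operatorname{epi}\ell}(x_0,\ell(x_0))$.

When $\lambda=1$, conditions (ii) and (iii) read

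$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))\in\partial^\diamond V(t,\bar x(t)),\qquad -p(t)\in\partial_x^\diamond V(t,\bar x(t)).
$$

**Theorem 3.2.** *Replace the control system by $\dot x\in F(t,x)$, and put $\mathcal H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$. Let $\bar x$ be a minimizer with finite cost, and keep the hypotheses on $g$, $h$ and $\ell$. Suppose that $F$ has nonempty compact values and is measurable in $t$. Suppose that on $\bar x(t)+r_0B$ it is bounded by $c(t)$ and $k(t)$-Lipschitz, where $c,k\in L^1$. Suppose finally that either $F$ is convex valued or $V(t,\cdot)$ is lower semicontinuous on $A^0(t)$ for each $t$. Then the conclusions of Theorem 3.1 hold, with (6) replaced by*

$$
\dot q(t)\in\operatorname{co}\{r\mid (r,p(t))\in N_{\operatorname{Graph}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}
$$

**Corollary 3.3.** *The multipliers of either theorem have the following properties.*

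(a) *If $t\in(S,T)$, $\mu(\{t\})=0$, and $V(t,\cdot)$ has an interior derivative $\zeta$ at $\bar x(t)$, then $-p(t)=\lambda\zeta$. For a.e. $t$ at which $V$ has an interior derivative $\zeta$ at $(t,\bar x(t))$, we have $(\mathcal H(t,\bar x(t),p(t)),-p(t))=\lambda\zeta$.*

(b) *Suppose that $x_0\in A^0(S)$, or that $\ell$ is the sum of $\Psi_{A(S)}$ and a function Lipschitz near $x_0$. Then $\lambda+\sup_{t\in(S,T]}|p(t)|>0$.*

(c) *Suppose, in addition to the hypothesis of (b), that $g$ is Lipschitz near $\bar x(T)$ and that, for a.e. $t$, $V(t,\cdot)$ is Lipschitz on the intersection of $A^0(t)$ with some neighborhood of $\bar x(t)$. Then $\lambda>0$. No uniformity in $t$ is required.*

For the next statement we recall the hypotheses of [3, Thm. 3.2]. Besides (H1), they require that $U$ be bounded, $g$ locally Lipschitz, $h$ of class $C^1$ with locally Lipschitz gradient, and $f$ of linear growth and $k(t)$-Lipschitz in $x$. They also require the inward pointing condition: on bounded sets, $\min_{u\in U(t)}\nabla h(t,x)\cdot(1,f(t,x,u))$ is bounded above by a negative constant wherever $|h|$ is small.

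**Corollary 3.4.** *Under the hypotheses of [3, Thm. 3.2], there is a costate arc satisfying (5)–(9) with $\lambda=1$, for which*

$$
(\mathcal H(t,\bar x(t),p(t)),-p(t))\in\partial^\diamond V(t,\bar x(t))\subset\operatorname{co}\partial^0V(t,\bar x(t))\quad\text{a.e.},
$$

$$
-p(t)\in\partial_x^\diamond V(t,\bar x(t))\subset\operatorname{co}\partial^0_xV(t,\bar x(t))\quad\text{for all but countably many }t,
$$

*and $p(S)\in\partial\ell(x_0)$, where $\ell=-V(S,\cdot)$ on $A(S)$ and $\ell=+\infty$ elsewhere.*

These results are proved in section 6.

**Comments.**

(a) Hypothesis (H3) does not involve the dynamics. If $h$ is the maximum of finitely many $C^1$ functions, it holds when their active $x$-gradients are positively linearly independent.

(b) If $x_0$ lies on the boundary of $A(S)$ and $\ell$ is finite only at $x_0$, the conclusions of Theorem 3.1 are met by the familiar degenerate multiplier, with $\lambda=0$ and $p=0$ on $(S,T]$. Corollary 3.3(b) allows us to exclude it whenever $V(S,x)\ge V(S,x_0)-L|x-x_0|$ near $x_0$ for some $L$. A similar degeneracy can occur at $T$ when $g$ is not Lipschitz, and we do not exclude it.

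(c) *Corollary 3.4 is strictly stronger than (2) and (3) together, even for analytic data.* Take $[S,T]=[0,2]$, $x_0=(0,-2,0,0)$, $U=[0,2]\times[0,1]$, and

$$
f=(0,\ 1-u_1,\ u_1\cos^2x_4,\ u_2),\qquad g=x_3+x_1^2x_4,\qquad h=x_2 .
$$

The hypotheses of [3] hold, and $\bar u=0$, $\bar x(t)=(0,t-2,0,0)$ is a minimizer. The costates with $\lambda=1$ are given on $[0,2)$ by

$$
-p=(0,\theta,1,0),\qquad \mathcal H=-\theta,\qquad \theta=\mu(\{2\})\in[0,1].
$$

Put $y=\max\{x_2+2-t,0\}$. Every admissible process from $(t,x)$ has $\int u_1\ge y$. Since $\cos^2$ is 1-Lipschitz, a process that raises $x_4$ by $a\ge0$ costs at least

$$
x_3+x_1^2x_4+y\cos^2x_4+(x_1^2-y)a .
$$

This bound is attained for $a=0$. Hence $V=x_3+x_1^2x_4+y\cos^2x_4$ wherever $y<x_1^2$ and $x_2\le0$. So both $(0;0,0,1,0)$ and $(-1;0,1,1,0)$ are limits of gradients of $V$ at $(t,\bar x(t))$, for every $t<2$. Every $\theta\in[0,1]$ therefore satisfies (2) and (3), and $\theta=1$ also satisfies the condition at the initial time.

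Now let $t<2-\pi/2$. From points near $(t,\bar x(t))$ one can raise $x_4$ to $\pi/2$ before the constraint becomes active, and then use $u_1$ at no cost. Near this point, therefore,

$$
x_3+x_1^2x_4\le V\le x_3+\tfrac{\pi}{2}x_1^2 .
$$

Thus $V$ is differentiable at $(t,\bar x(t))$, with gradient $(0;0,0,1,0)$. Corollary 3.4 selects $\theta=0$, the only costate for which (1) holds there.

(d) *The relations carry information when $\lambda=0$.* Take $[S,T]=[0,1]$, $f=(1+u^2,u)$, $U=[-1,1]$, $h=x_1$, $g=x_2$, and $x_0=(-1,0)$. The only admissible arc is $\bar x(t)=(t-1,0)$. With $y=t-1-x_1$, we have $V=x_2-\sqrt{(1-t)y}$ for $0\le y\le1-t$, and $V=+\infty$ for $y<0$.

Consequently $D_x^\diamond V((t,\bar x(t));d)=-\infty$ when $d_1<0$ and $t<1$. Condition (iii) forces $\lambda=0$ and $-p(t)\in[0,\infty)\times\{0\}$. By (6), (9), and Corollary 3.3(b), $-p(t)$ is a nonzero outward normal to the domain of $V(t,\cdot)$ for $t<1$.

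## 4. Interior arcs and jump variations

We prove the two theorems together. Adding opposite constants to $g$ and $\ell$, we may assume $g(\bar x(T))=\ell(x_0)=0$. We introduce common notation.

- For Theorem 3.1, put $F(t,x)=f(t,x,U(t))$, $f_0(t,x)=f(t,x,\bar u(t))$, and $F_0=\{f_0\}$.
- For Theorem 3.2, put $F_0=F$. Let $f_0$ be a selection of $\operatorname{co}F$ on $\bar x(t)+r_0B$ that is measurable in $t$, is Lipschitz in $x$ with constant a fixed multiple of $k(t)$, and satisfies $f_0(t,\bar x(t))=\dot{\bar x}(t)$. Such a selection exists by [1, Ch. 9]. Enlarge $k$ so that it also serves for $f_0$.

Let $k_h$ be a Lipschitz constant for the functions $h(t,\cdot)$ on a ball containing $\bar x([S,T])+(r_0+2)B$.

**Lemma 4.1.** *The function $t\mapsto V(t,x(t))$ is nondecreasing along every $F$-trajectory on which $h\le0$. It is also nondecreasing along every solution of $\dot x=f_0(t,x)$ on which $h<0$ and $|x-\bar x|<r_0$.*

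*Proof.* The first assertion follows by concatenation, together with Filippov's selection theorem in the case of Theorem 3.1. It implies the second whenever $f_0$ is a selection of $F$.

In the remaining case $V(t,\cdot)$ is lower semicontinuous on $A^0(t)$. By the relaxation theorem [17, Thm. 2.7.2], applied in reverse time, a solution $x$ on $[t',t'']$ is a uniform limit of $F$-trajectories $x_j$ with $x_j(t'')=x(t'')$. These satisfy $h<0$ for large $j$. Hence $V(t',x(t'))\le\liminf_jV(t',x_j(t'))\le V(t'',x(t''))$. □

**Lemma 4.2.** *There exist $\xi\in C^1([S,T];\mathbb R^n)$, $\epsilon_0\in(0,1/4]$, and $K_0$ with the following properties.*

(a) *If $h(t,\bar x(t))\ge-\epsilon_0$, then $\xi(t)\cdot\gamma\le-1$ for all $\gamma\in G_{\epsilon_0}(t)$.*

(b) *For all small $s>0$ and all $t$, $h(t,\bar x(t)+s\xi(t))\le-s$.*

(c) *If $\mu\ge0$ is a finite measure, and $\gamma(t)\in G_{\epsilon_0}(t)$ and $h(t,\bar x(t))\ge-\epsilon_0$ hold $\mu$-a.e., then*

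$$
\mu([S,T])\le K_0\sup_{t\in(S,T]}\Big|\int_{[S,t]}\gamma\,d\mu\Big| .
$$

*Proof.* At an active time $t_0$, (H3) and separation give $r>0$ and a vector $\xi_0$ with $\xi_0\cdot\gamma\le-1$ on $G_{2r}(t_0)$. This set contains $G_r(t)$ for $t$ near $t_0$. Cover the compact set of active times by finitely many such neighborhoods. A smooth partition of unity then gives (a), for $\epsilon_0$ small enough.

Property (b) follows from (a) and Lebourg's mean value theorem when $h(t,\bar x(t))\ge-\epsilon_0$, and from the Lipschitz bound on $h$ otherwise.

For (c), put $\nu(t)=\int_{[S,t]}\gamma\,d\mu$. Then

$$
\mu([S,T])\le-\int\xi\cdot\gamma\,d\mu=-\xi(T)\cdot\nu(T)+\int_S^T\dot\xi\cdot\nu\,dt. \qquad\square
$$

**Tests.** A *test* is a quadruple $(t,\omega,d,\beta)$, with $t\in(S,T)$ and $\beta$ real, labelled as one of two kinds:

- *partial*: $\omega=0$ and $\beta>D_x^\diamond V((t,\bar x(t));d)$;
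- *full*: $t$ is a Lebesgue point of $\dot{\bar x}$ and $\beta>D^\diamond V((t,\bar x(t));(\omega,d))$.

With a test we associate $\hat d=d-\omega\dot{\bar x}(t)$, read as $d$ when $\omega=0$, and $b=(\hat d,\beta)$. In view of (7), conclusions (ii) and (iii) will follow once we show that

$$
(p(t),\lambda)\cdot b\ge0\quad\text{for every test with }\mu(\{t\})=0. \tag{10}
$$

**Windows.** Fix a nonempty finite set of tests. For each time $t$ occurring in it, add a *null test* $(t,0,0,0)$. Number all the tests $i=1,\dots,N$. Fix $R\ge1$, let $\kappa>0$ be a small parameter, and put

$$
\delta=R\kappa\,(1+\max_i|\omega_i|),\qquad \Delta_i=[t_i,t_i+(N+1)\delta],\qquad h_i(y)=\max_{t\in\Delta_i}h(t,\bar x(t)+y).
$$

For small $\kappa$ the intervals $\Delta_i$ lie in $(S,T)$, and those belonging to different times are disjoint. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\kappa\downarrow0$, with the tests and $R$ fixed.

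To the tests sharing a time $t$, assign consecutive closed intervals $I_i=[\sigma_i,\tau_i]$ of length $\delta$, the first starting at $t$. Place the partial tests first, then the null test, then the full tests. We call these intervals *windows*, and their union the *block* at $t$.

For an endpoint $\tau$ of a window in this block, put $\tau^*=t$ if $\tau$ is an endpoint of the window of a partial test, and $\tau^*=\tau$ otherwise. This device makes all partial jumps take place exactly at time $t$. Note that $\tau^*=\tau$ at both ends of the block, and that

$$
\sigma_i^*\le\tau_i^*+s\omega_i\in\Delta_i\qquad\text{for }0\le s\le R\kappa .
$$

Take $0\le s\le R\kappa$ and $|y|\le R\kappa$. Start from the point $(\tau_i^*,\bar x(\tau_i^*)+y)$, jump by $s(\omega_i,d_i)$, and then follow $\dot x=f_0(t,x)$ backward to time $\sigma_i^*$. Write the resulting state as

$$
\bar x(\sigma_i^*)+y+s\hat d_i+e_i(s,y).
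$$

This defines the error $e_i$.

**Lemma 4.3.** *For small $\kappa$ there exist a number $\eta=o(1)$ and continuous nondecreasing functions $\phi_i:[0,R\kappa]\to[0,\infty)$, with $\phi_i(R\kappa)=o(\kappa)$, such that the following hold.*

(a) *$\sup|e_i|=o(\kappa)$, and for $0\le s\le s'\le R\kappa$ and $|y|,|y'|\le R\kappa$,*

$$
|e_i(s',y')-e_i(s,y)|\le\eta|y'-y|+\phi_i(s')-\phi_i(s). \tag{11}
$$

(b) *If $\kappa\le s\le R\kappa$, $|y|\le R\kappa$, and $h_i(y+s'\hat d_i)\le-3\kappa/4$ for all $s'\in[0,s]$, then*

$$
V\big(\sigma_i^*,\ \bar x(\sigma_i^*)+y+s\hat d_i+e_i(s,y)\big)\le V\big(\tau_i^*,\ \bar x(\tau_i^*)+y\big)+s\beta_i .
$$

*Proof.* (a) Let $Y(t;t',y)$ be the solution of $\dot y=f_0(t,\bar x(t)+y)-\dot{\bar x}(t)$ with value $y$ at time $t'$. It vanishes identically when $y=0$. Put $\eta=\max_i\exp(\int_{\Delta_i}k)-1$, which is at most 1 for small $\kappa$. For times in $\Delta_i$ and small $y$, Gronwall's inequality shows that $y\mapsto Y(t;t',y)-y$ is $\eta$-Lipschitz and that

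$$
|Y(t;t',y)-Y(t;t'',y)|\le4|y|\,\Big|\int_{t'}^{t''}k\Big| .
$$

The jump lands at time $\theta(s)=\tau_i^*+s\omega_i$, at the state $\bar x(\theta(s))+y_s$, where

$$
y_s=y+s\hat d_i-\int_{\tau_i^*}^{\theta(s)}(\dot{\bar x}(t)-\dot{\bar x}(t_i))\,dt .
$$

Put $\chi(s)=\big|\int_{\tau_i^*}^{\theta(s)}|\dot{\bar x}(t)-\dot{\bar x}(t_i)|\,dt\big|$. Both integrals are read as zero if $\omega_i=0$. Otherwise $t_i$ is a Lebesgue point. In either case $\chi(R\kappa)=o(\kappa)$, and $|y_s|\le C\kappa$ with $C$ independent of $\kappa$. Now

$$
e_i(s,y)=\big[Y(\sigma_i^*;\theta(s),y_s)-y_s\big]+\big[y_s-y-s\hat d_i\big].
$$

The estimates on $Y$ therefore give (11), with

$$
\phi_i(s)=\eta|\hat d_i|s+2\chi(s)+4C\kappa\Big|\int_{\tau_i^*}^{\theta(s)}k\Big| .
$$

This function has the stated properties. Since $e_i(0,0)=0$, (11) implies $\sup|e_i|=o(\kappa)$.

(b) The jump segment consists of the points $(\theta(s'),\bar x(\theta(s'))+y_{s'})$, $0\le s'\le s$, and $y_{s'}=y+s'\hat d_i+o(\kappa)$. Along the subsequent solution of $\dot x=f_0$ we have $x(t)-\bar x(t)=y+s\hat d_i+o(\kappa)$. All the times involved lie in $\Delta_i$. So, for small $\kappa$,

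$$
h\le-\kappa/2\le-s/(2R)
$$

both on the segment and along the solution.

The jump starts within $O(\kappa)$ of $(t_i,\bar x(t_i))$. For a full test this holds because $\bar x$ is differentiable at $t_i$. For a partial test it holds because $\tau_i^*=t_i$. Since $s\ge\kappa$, the conditions of Definition 2.1 are met with a constant $R'$ independent of $\kappa$.

Hence, for small $\kappa$, the value of $V$ after the jump is at most its value before the jump plus $s\beta_i$. For a null test this is trivial. Lemma 4.1, applied to the solution, completes the proof. □

## 5. Penalization

We use the following special case of the necessary conditions of Vinter and Zheng [18] for problems with a finite Lagrangian; see also [17, Ch. 10].

**Theorem 5.1.** *Let $w_*$ be a $W^{1,1}$ local minimizer of*

$$
l(w(S),w(T))+\int_S^TL(t,w,\dot w)\,dt\quad\text{subject to}\quad \tilde h(t,w(t))\le0\ \text{ for all }t,
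$$

*with finite cost. Assume that $l$ is Lipschitz, $L$ is measurable in $t$, and $\tilde h$ is upper semicontinuous. For $w$ in a tube about $w_*$, assume that $L$ is Lipschitz in $w$ with an integrable constant and uniformly Lipschitz in $\dot w$, and that $\tilde h$ is uniformly Lipschitz in $w$. Then there exist $\lambda_0\ge0$, an arc $q$ and a measure $\mu\ge0$, not all zero, and a function $\gamma$, such that, with $p$ given by (5):*

- *$\dot q(t)\in\operatorname{co}\{r\mid(r,p(t))\in\lambda_0\partial L(t,w_*(t),\dot w_*(t))\}$ a.e.;*
- *$\dot w_*(t)$ maximizes $v\mapsto p(t)\cdot v-\lambda_0L(t,w_*(t),v)$ a.e.;*
- *$(p(S),-p(T))\in\lambda_0\partial l(w_*(S),w_*(T))$;*
- *for $\mu$-a.e. $t$, $\tilde h(t,w_*(t))=0$ and $\gamma(t)$ lies in the convex hull of the limits of elements of $\partial_w\tilde h(t',w')$ as $(t',w')\to(t,w_*(t))$.*

Our unknowns are an arc $z=(y,a)$ with values in $\mathbb R^n\times\mathbb R$ and a scalar function $v\in L^1$. The component $y$ is the deviation from $\bar x$, and $a$ is a cost level. We use the norm

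$$
\|(z,v)\|=|z(S)|+\int_S^T|(\dot z,v)|\,dt .
$$

The closed sets

$$
C_0=\{(y,a)\mid \ell(x_0+y)+a\le0\},\qquad C_1=\{(y,a)\mid g(\bar x(T)+y)\le a\}
$$

both contain the origin. Define also

$$
\Gamma(t,y)=\Big(\big[F_0(t,\bar x(t)+y)-\dot{\bar x}(t)\big]\times\{(0,0)\}\Big)\cup\Big(\big[F(t,\bar x(t)+y)-\dot{\bar x}(t)\big]\times\{(0,1)\}\Big),
$$

and $\rho(t,y,\dot z,v)=d_{\Gamma(t,y)}(\dot z,v)$. The last coordinate separates the two parts of $\Gamma$. As a result, the adjoint inclusion will involve only $F_0$, while the maximum condition will involve all of $F$. Subdifferentials of $\rho$ are taken with $t$ fixed.

**Proposition 5.2.** *Take $\epsilon\in(0,\epsilon_0]$ and a nonempty finite set of tests. There exist a pair $(z,v)$ with $\|(z,v)\|\le\epsilon$, a point $z_0\in\epsilon B$, a set $Z\subset[S,T]$ of measure at most $\epsilon$, numbers $\lambda_0\in[0,2]$ and $\lambda\in\mathbb R$, and $q,\mu,\gamma,p$ related by (5), such that*

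$$
\sup_t|(p(t),\lambda)|=1,\qquad|\dot q|\le2k\ \text{ a.e.}, \tag{12}
$$

$$
\gamma(t)\in G_\epsilon(t),\qquad h(t,\bar x(t))\ge-\epsilon\qquad\mu\text{-a.e.}, \tag{13}
$$

$$
(p(S),\lambda)\in\lambda_0\partial d_{C_0}(z_0)+4\epsilon B,\qquad-(p(T),\lambda)\in\lambda_0\partial d_{C_1}(z(T)). \tag{14}
$$

*For a.e. $t\notin Z$,*

$$
\dot q\in\operatorname{co}\{r\mid(r,\pi)\in\lambda_0\partial\rho(t,y,\dot z,v)\text{ for some }\pi\in(p,\lambda,0)+4\epsilon B\}, \tag{15}
$$

$$
\mathcal H(t,\bar x,p)-p\cdot\dot{\bar x}\le k|y|+2|(\dot z,v)|+4\epsilon(2c+1). \tag{16}
$$

*Finally, for each of the given tests there is a time $t'$ such that*

$$
|t'-t_i|\le\epsilon,\qquad (p(t'),\lambda)\cdot b_i\ge-4\epsilon(1+|b_i|). \tag{17}
$$

*Proof.* Add the null tests, and set

$$
M=1+4\|\xi\|_\infty+2\int_S^T(|\dot\xi|+k|\xi|)\,dt+\sum_i(1+|b_i|),\qquad R=M+\frac{M+1}{\epsilon}+2 .
$$

Construct the windows for this $R$, and let $Z$ be the union of the blocks. We shall decrease $\kappa$ finitely many times. To begin with, we require that Lemma 4.3 apply, that $\bigcup_i\Delta_i$ have measure at most $\epsilon$, that the inequality in (4) hold on $x_0+R\kappa B$, and that

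$$
R\kappa<\min\{\epsilon,r_0\},\qquad N\eta\le\epsilon,\qquad\sum_i\phi_i(R\kappa)\le\kappa,\qquad(1+4k_h)\sup|e_i|\le\kappa .
$$

*Step 1: the penalty functional.* Put

$$
\tilde h(t,y)=\begin{cases}h_i(y)+\kappa,& t\in I_i,\\ h(t,\bar x(t)+y),& t\notin Z.\end{cases}
$$

This is well defined, since $h_i$ depends only on the block. It is upper semicontinuous, since the blocks are closed and on them the first expression dominates the second. Let $X$ be the complete metric space

$$
X=\{(z,v)\mid\|(z,v)\|\le(R-1)\kappa,\ \ \tilde h(t,y(t))\le0\text{ for all }t\}.
$$

For $(z,v)\in X$ put $s_i(v)=\kappa+\int_{I_i}|v|\,dt\in[\kappa,R\kappa]$. On $I_i$ prescribe the velocity

$$
\zeta[z,v](t)=-\big(\kappa/\delta+|v(t)|\big)b_i-\delta^{-1}\big(e_i(s_i(v),y(\tau_i)),0\big).
$$

Define the continuous functional

$$
J(z,v)=d_{C_0}\big(z(S)+(0,\kappa)\big)+d_{C_1}(z(T))+\int_{[S,T]\setminus Z}\rho(t,y,\dot z,v)\,dt+\int_Z|\dot z-\zeta[z,v]|\,dt .
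$$

*Step 2: $J>0$ on $X$.* Suppose that $J(z,v)=0$. Put $S^*=S$ and $T^*=T$. We claim that

$$
V(\tau^*,\bar x(\tau^*)+y(\tau))\le a(\tau) \tag{18}
$$

for $\tau=T$, for every window endpoint $\tau$, and for $\tau=S$. We argue backward in time.

At $T$, (18) holds because $z(T)\in C_1$ and the state constraint is satisfied.

Outside $Z$, the arc $\bar x+y$ is an $F$-trajectory satisfying $h\le0$, and $\dot a=0$. Lemma 4.1 therefore carries (18) backward across each interval complementary to the blocks.

On a window $I_i$ we have $\dot z=\zeta[z,v]$, so

$$
y(\sigma_i)=y(\tau_i)+s_i\hat d_i+e_i(s_i,y(\tau_i)),\qquad a(\sigma_i)=a(\tau_i)+s_i\beta_i .
$$

Moreover, each point $y(\tau_i)+s'\hat d_i$ with $0\le s'\le s_i$ lies within $\sup|e_i|$ of $y(t)$ for some $t\in I_i$. Since $h_i(y(t))\le-\kappa$, we get $h_i\le-3\kappa/4$ at these points. Lemma 4.3(b) carries (18) from $\tau_i$ to $\sigma_i$. This proves the claim.

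On the other hand, $z(S)+(0,\kappa)\in C_0$, and (4) gives $a(S)+\kappa\le V(S,x_0+y(S))$. This contradicts (18) at $S$.

*Step 3: Ekeland's principle.* Let $z^0=(2\kappa\xi,0)$. By Lemma 4.2(b) and the uniform continuity of $\xi$, this arc satisfies $\tilde h\le0$ for small $\kappa$. By the choice of $M$,

$$
\|(z^0,0)\|\le M\kappa,\qquad J(z^0,0)\le M\kappa .
$$

The functional $\tilde J(z,v)=J(z,v)-\sum_i\phi_i(s_i(v))$ is continuous and at least $-\kappa$ on $X$. Ekeland's principle gives $(z_*,v_*)\in X$, within $(M+1)\kappa/\epsilon$ of $(z^0,0)$, which minimizes

$$
\tilde J(z,v)+\epsilon\|(z,v)-(z_*,v_*)\|
$$

over $X$. In particular, $\|(z_*,v_*)\|\le(R-2)\kappa$.

*Step 4: removal of the errors $e_i$.* Write $\zeta_*=\zeta[z_*,v_*]$, and define

$$
L_0(t,y,\dot z,v)=\begin{cases}\rho(t,y,\dot z,v),&t\notin Z,\\[2pt] \big|\dot z-\zeta_*(t)+|v-v_*(t)|\,b_i\big|,&t\in I_i.\end{cases}
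$$

Take any $(z,v)$ that satisfies $\tilde h\le0$ and lies at distance $D\le\kappa$ from $(z_*,v_*)$. Put $\tilde v=v$ off $Z$, and $\tilde v=v_*+\operatorname{sgn}(v_*)|v-v_*|$ on $Z$, with $\operatorname{sgn}0=1$. Then $(z,\tilde v)$ belongs to $X$ and is also at distance $D$ from $(z_*,v_*)$.

On $Z$ we have $|\tilde v|=|v_*|+|v-v_*|$, so $s_i(\tilde v)\ge s_i(v_*)$. Hence (11) applies and gives

$$
\int_{I_i}|\dot z-\zeta[z,\tilde v]|\,dt-\phi_i(s_i(\tilde v))\le\int_{I_i}L_0(t,y,\dot z,v)\,dt+\eta D-\phi_i(s_i(v_*)).
$$

Sum over $i$, and use $N\eta\le\epsilon$ and Step 3. It follows that $(z_*,v_*)$ is a local minimizer, subject to $\tilde h\le0$, of

$$
d_{C_0}\big(z(S)+(0,\kappa)\big)+d_{C_1}(z(T))+\int_S^TL_0\,dt+2\epsilon\|(z,v)-(z_*,v_*)\| . \tag{19}
$$

The value of (19) at $(z_*,v_*)$ is $J(z_*,v_*)$, which is positive by Step 2.

*Step 5: multipliers.* Regard $v$ as the derivative of a further state variable, and apply Theorem 5.1 to (19). Nothing depends on that variable, so its costate is zero. The costate of $a$ is a constant $\lambda$. Let $q,p,\gamma$ denote the components belonging to $y$. Put $P=(p,\lambda)$ and $z_0=z_*(S)+(0,\kappa)$.

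The adjoint inclusion gives $|\dot q|\le\lambda_0k$. Transversality gives

$$
P(S)\in\lambda_0\big(\partial d_{C_0}(z_0)+2\epsilon B\big),\qquad -P(T)\in\lambda_0\partial d_{C_1}(z_*(T)).
$$

The maximum condition gives, for a.e. $t$ and all $(\dot z,v)$,

$$
P\cdot(\dot z-\dot z_*)\le\lambda_0\Big[L_0(t,y_*,\dot z,v)-L_0(t,y_*,\dot z_*,v_*)+2\epsilon|(\dot z,v)-(\dot z_*,v_*)|\Big]. \tag{20}
$$

We next verify (13) for small $\kappa$. For $t'$ near $t$, the function $\tilde h(t',\cdot)$ is, up to a constant, a maximum of functions $h(t'',\bar x(t'')+\cdot)$ with $|t''-t|=O(\kappa)$. On the ball $R\kappa B$, the increments of each of these are bounded above by the support function of $G_\epsilon(t)$, by the mean value theorem. The same is then true of their maximum, whose subgradients therefore lie in $G_\epsilon(t)$. Also, $\tilde h(t,y_*(t))=0$ implies $h(t,\bar x(t))\ge-\epsilon$, by uniform continuity. This proves (13).

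We claim that

$$
\lambda_0\le2\sup_t|P(t)| . \tag{21}
$$

One of the first three terms of (19) is positive at $(z_*,v_*)$. If it is an endpoint term, (21) follows from transversality, (F1), and $\epsilon\le1/4$. Otherwise $\alpha(t):=L_0(t,y_*,\dot z_*,v_*)>0$ on a set of positive measure. At such times $L_0(t,y_*,\cdot)$ has a zero at distance $\alpha(t)$ from $(\dot z_*,v_*)$, namely a nearest point of $\Gamma(t,y_*)$ or the point $(\zeta_*,v_*)$. Inserting it in (20) gives $|P(t)|\ge(1-2\epsilon)\lambda_0$, and (21) follows again.

If $P\equiv0$, then $\lambda_0=0$ by (21). This gives $q\equiv0$, and then $\mu=0$ by Lemma 4.2(c), contrary to Theorem 5.1. We may therefore scale the multipliers so that $\sup|P|=1$. Then $\lambda_0\le2$, and (12) and (14) hold with $(z,v)=(z_*,v_*)$. The adjoint inclusion and the sum rule give (15).

For (16), take $t\notin Z$ and $w\in F(t,\bar x(t))$. Choose $w'\in F(t,\bar x(t)+y_*(t))$ with $|w'-w|\le k(t)|y_*(t)|$, and insert $(\dot z,v)=(w'-\dot{\bar x}(t),0,1)$ in (20). Since $L_0$ vanishes there, maximizing over $w$ gives (16).

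For (17), take $t'$ in the interior of $I_i$ at which (20) holds, and insert $(\dot z,v)=(\dot z_*-b_i,v_*+1)$. This leaves $L_0$ unchanged, so $-P(t')\cdot b_i\le2\epsilon\lambda_0(1+|b_i|)$. □

## 6. Proofs of the main results

**Proof of Theorems 3.1 and 3.2.** For each $\epsilon\in(0,\epsilon_0]$ and each nonempty finite set $\mathcal T$ of tests, choose objects as in Proposition 5.2, and write

$$
\Xi(\epsilon,\mathcal T)=(\lambda_0,\lambda,q,\mu,\gamma\mu).
$$

By (12), the arcs $q$ are bounded and equicontinuous. By (12), (13), and Lemma 4.2(c), the measures $\mu$ are uniformly bounded, and $|\gamma|\le k_h$ $\mu$-a.e. All the $\Xi(\epsilon,\mathcal T)$ therefore lie in one compact metrizable space, with the uniform topology for $q$ and the weak\* topology for the measures.

The closures of the sets

$$
\{\Xi(\epsilon',\mathcal T')\mid\epsilon'\le\epsilon,\ \mathcal T'\supset\mathcal T\}
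$$

have the finite intersection property. Let $\Xi$ be a point common to all of them. Its last component is dominated by $k_h$ times its fourth, so we can write $\Xi=(\lambda_0,\lambda,q,\mu,\gamma\mu)$ with $\gamma$ bounded. Define $p$ by (5).

Given any test, there is then a sequence $\Xi(\epsilon_j,\mathcal T_j)\to\Xi$ with $\sum_j\epsilon_j<\infty$ and with that test in every $\mathcal T_j$. Tests exist, for example $(t,0,0,1)$. We attach the index $j$ to the objects in such a sequence and record three consequences.

First, $\dot q_j\to\dot q$ weakly in $L^1$, by (12).

Second, $z_j\to0$ uniformly, $(\dot z_j,v_j)\to0$ a.e., and almost every $t$ lies in only finitely many $Z_j$.

Third, $p_j(S)\to p(S)$, $p_j(T)\to p(T)$, and

$$
p_j(t_j')\to p(t)\qquad\text{whenever } t'_j\to t\in(S,T)\text{ and }\mu(\{t\})=0. \tag{22}
$$

To see (22), replace the indicators of $[S,t_j']$ and $[S,t]$ by a continuous function with values in $[0,1]$ that agrees with them outside $[t-r,t+r]$. The errors are controlled by $\limsup_j\mu_j([t-r,t+r])\le\mu([t-r,t+r])$, which tends to zero with $r$.

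*The maximum and transversality conditions.* Passing to the limit in (16) gives (7). From (14), the closedness of the subdifferential, and (F1), we obtain $(p(S),\lambda)\in N_{C_0}(0)$ and $-(p(T),\lambda)\in N_{C_1}(0)$. These are (iv) and (9). In particular $\lambda\ge0$.

*The measure.* By (13), $\mu$ is supported on the active times. Fix $t$ and $r>0$. On some neighborhood of $t$ we have $G_{\epsilon_j}(\cdot)\subset G_r(t)$ for large $j$. Hence

$$
\int\varphi\,\gamma\,d\mu\in\Big(\int\varphi\,d\mu\Big)G_r(t)
$$

for every continuous $\varphi\ge0$ supported in that neighborhood. At each Lebesgue point $t$ of $\gamma$ with respect to $\mu$, it follows that $\gamma(t)\in G_r(t)$ for all $r$. This proves (8).

*The adjoint inclusion.* For a.e. $t$, the sets inside the convex hull in (15) are bounded by $2k(t)$. Their cluster points lie in the compact set

$$
\Sigma(t)=\{r\mid(r,p(t),\lambda,0)\in\lambda_0\partial\rho(t,0,0,0)\}.
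$$

So the distance from $\dot q_j(t)$ to $\operatorname{co}\Sigma(t)$ tends to zero, and Mazur's lemma gives $\dot q(t)\in\operatorname{co}\Sigma(t)$ a.e. Near the origin, the graph of $\Gamma(t,\cdot)$ consists only of the part coming from $F_0$. By (F2),

$$
\dot q(t)\in\operatorname{co}\{r\mid(r,p(t))\in N_{\operatorname{Graph}F_0(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}
$$

This is the inclusion of Theorem 3.2 when $F_0=F$, and it is (6) when $F_0=\{f_0\}$. It also implies $|\dot q|\le k|p|$.

*Nontriviality.* Suppose that $\lambda=0$ and $p\equiv0$. Then $q\equiv0$, and $\mu=0$ by (8) and Lemma 4.2(c). Consequently

$$
\sup_t|(p_j(t),\lambda_j)|\le|\lambda_j|+\|q_j\|_\infty+k_h\,\mu_j([S,T])\to0,
$$

which contradicts (12). This completes the proof of (i).

*The sensitivity relations.* Take any test whose time $t$ satisfies $\mu(\{t\})=0$, and use a sequence containing that test. By (17) and (22), $(p(t),\lambda)\cdot b\ge0$. The limit $\Xi$ does not depend on the test, so (10) holds.

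For partial tests, (10) is (iii). For full tests it reads

$$
\omega\,p(t)\cdot\dot{\bar x}(t)-p(t)\cdot d\le\lambda\beta .
$$

This gives (ii) at every Lebesgue point of $\dot{\bar x}$ that is not an atom of $\mu$ and at which (7) holds. □

**Proof of Corollary 3.3.** (a) By Lemma 2.2(ii) and conclusion (iii), $-p(t)\cdot d\le\lambda\,\zeta\cdot d$ for all $d$. Hence $-p(t)=\lambda\zeta$. The second assertion follows in the same way from (ii).

(b) Suppose that $\lambda=0$ and $p=0$ on $(S,T]$. Then

$$
p(S)+\gamma(S)\mu(\{S\})=0 .
$$

It suffices to show that $\mu(\{S\})=0$, since then $p\equiv0$, contrary to (i). This is clear if $x_0\in A^0(S)$.

Otherwise (iv) and the sum rule for singular subgradients give $p(S)\in N_{A(S)}(x_0)$. By Lemma 4.2(a), $x+s\xi(S)\in A(S)$ for all $x\in A(S)$ near $x_0$ and all small $s>0$. Hence $\xi(S)\cdot p(S)\le0$. Taking the inner product of the displayed equation with $\xi(S)$ gives $0\le-\mu(\{S\})$.

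(c) Suppose that $\lambda=0$. For a.e. $t$ we have $D_x^\diamond V((t,\bar x(t));d)<+\infty$ for all $d$, so (iii) gives $p(t)=0$. By right continuity, $p=0$ on $(S,T)$. Since $g$ is Lipschitz near $\bar x(T)$, (9) gives $p(T)=0$. This contradicts (b). □

**Proof of Corollary 3.4.** Hypotheses (H1) and (H2) hold. By [3, Prop. 3.1], $V$ agrees on $\{h\le0\}$ with a locally Lipschitz function. If (H3) also holds, the result follows from Theorem 3.1 with the stated $\ell$, Corollary 3.3(c), and Lemma 2.2(iii).

Suppose instead that $\nabla_xh(t,\bar x(t))=0$ at an active time $t$. The inward pointing condition gives $\nabla_th<0$ there. If $t>S$, the Lipschitz continuity of $\bar x$ would imply $h(t',\bar x(t'))>0$ for $t'$ slightly less than $t$. So $t=S$, and $h$ decreases strictly along every trajectory near $(S,x_0)$.

Choose a small $\delta>0$, and replace $h$ by $h-\max\{S+\delta-t,0\}$. The new problem satisfies (H3), and $x_0$ is interior for it. Trajectories that start in $\{h\le0\}$ near $(S,x_0)$ satisfy the original constraint automatically up to time $S+\delta$. The two value functions therefore agree on $\{h\le0\}$ near the graph of $\bar x$. In particular, $(\bar x,\bar u)$ remains a minimizer and $\ell$ still satisfies (4).

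Since $h(t,\bar x(t))<0$ on $(S,S+\delta]$, the derivatives of Definition 2.1 along $\bar x$ are unchanged for $t>S$. Applying Theorem 3.1 and Corollary 3.3(c) to the new problem, and then Lemma 2.2(iii), gives the result. □

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] P. Bettiol, H. Frankowska, and R. B. Vinter, *Improved sensitivity relations in state constrained optimal control*, Appl. Math. Optim., 71 (2015), pp. 353–377.

[3] P. Bettiol and R. B. Vinter, *Sensitivity interpretations of the costate variable for optimal control problems with state constraints*, SIAM J. Control Optim., 48 (2010), pp. 3297–3317.

[4] O. Bokanowski, A. Désilles, and H. Zidani, *Relationship between maximum principle and dynamic programming in presence of intermediate and final state constraints*, ESAIM Control Optim. Calc. Var., 27 (2021), article 91.

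[5] P. Cannarsa and H. Frankowska, *Some characterizations of optimal trajectories in control theory*, SIAM J. Control Optim., 29 (1991), pp. 1322–1347.

[6] P. Cannarsa, H. Frankowska, and T. Scarinci, *Sensitivity relations for the Mayer problem with differential inclusions*, ESAIM Control Optim. Calc. Var., 21 (2015), pp. 789–814.

[7] A. Cernea and H. Frankowska, *A connection between the maximum principle and dynamic programming for constrained control problems*, SIAM J. Control Optim., 44 (2005), pp. 673–703.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[10] F. H. Clarke and R. B. Vinter, *The relationship between the maximum principle and dynamic programming*, SIAM J. Control Optim., 25 (1987), pp. 1291–1311.

[11] H. Frankowska and M. Mazzola, *On relations of the adjoint state to the value function for optimal control problems with state constraints*, NoDEA Nonlinear Differential Equations Appl., 20 (2013), pp. 361–383.

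[12] P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris Sér. I Math., 298 (1984), pp. 269–272.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] H. M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim., 24 (1986), pp. 552–561.

[15] J. S. Treiman, *Shrinking generalized gradients*, Nonlinear Anal., 12 (1988), pp. 1429–1450.

[16] R. B. Vinter, *New results on the relationship between dynamic programming and the maximum principle*, Math. Control Signals Systems, 1 (1988), pp. 97–105.

[17] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[18] R. B. Vinter and H. Zheng, *Necessary conditions for optimal control problems with state constraints*, Trans. Amer. Math. Soc., 350 (1998), pp. 1181–1204.

[19] X. Y. Zhou, *Maximum principle, dynamic programming, and their connection in deterministic control*, J. Optim. Theory Appl., 65 (1990), pp. 363–373.
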